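# Learning synapse types with a mismatched model: which losses and kernels keep the sign of an independent input to an integrate-and-fire neuron

Claude

*Autonomous unpublished manuscript*

**Abstract**

A common way to infer connectivity is to filter the pre-synaptic spike trains with a guessed kernel, fit weights under a convex loss, and read the sign of each weight as the type of the synapse. We ask which pairs of loss and kernel are *safe*, meaning that long stationary recordings never favor the wrong sign. We answer this for a discrete-time leaky integrate-and-fire (LIF) neuron with reset, when the tested input is a Bernoulli spike train independent of the other inputs. The delays, the other inputs and the hidden traffic are arbitrary. Let $\psi$ be the difference between the slopes of the loss for a silent bin and for a spike. Under two mild conditions on the loss, a non-negative kernel $\kappa$ is safe if and only if $\kappa_{k+1}\sup\psi\le\kappa_k\inf\psi$ at every lag. Thus the logistic, Poisson and square losses are safe exactly with nonincreasing kernels, whereas the hinge loss needs a kernel that at least halves in every bin. Adding one bin of spike history to the logistic fit imposes the same halving condition. We also treat stochastic neurons with white inputs, and give a one-pass algorithm with a finite-sample guarantee for independent sources.

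**Keywords** Synaptic connectivity · Integrate-and-fire neuron · Model mismatch · Sign consistency

## 1 Introduction

The model fitted to a spike recording is almost never the one that produced it. Delays and time constants are unknown, most inputs are hidden, and the loss is chosen for computational reasons. The fitted weights therefore cannot be taken literally, but one hopes that their signs still separate excitation from inhibition.

Karbasi et al. (2018) made this hope the object of a theory. They fit an LIF neuron with an inference kernel $K'$ that may differ from the true kernel $K$, allow a general convex loss, and seek only the type of each connection. They choose the hinge loss and propose positive definiteness of $K^\top K'$ as a sufficient condition on the kernel. Their framework raises a question that, to our knowledge, has not been asked: *exactly which combinations of loss and kernel can be trusted with the sign?*

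The obstacle is the reset. An excitatory spike may only advance an output spike that was about to occur. It then adds a spike at one lag and removes one at a later lag. A fit that weighs the later lag more heavily sees inhibition, and both the kernel and the loss contribute to that weight.

We show that this mechanism is the only one, provided the tested neuron fires as a Bernoulli process independent of the other inputs. The resulting criterion is necessary and sufficient, and it involves no parameter of the neuron. Table 1 lists its consequences.

**Table 1** Safe non-negative kernels under assumptions A1–A2 of Section 3

| Loss | $\inf\psi/\sup\psi$ | Safe kernels |
|---|---|---|
| Logistic, Poisson, square | $1$ | Nonincreasing |
| Hinge | $1/2$ | $\kappa_{k+1}\le\kappa_k/2$ |
| Hinge with class weights $c_0,c_1$ | $\min(c_0,c_1)/(c_0+c_1)$ | Decaying at least by this factor per bin |
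| Exponential, squared hinge, probit | $0$ | Supported on the first bin |

These are worst-case statements, and our counterexamples for nonincreasing kernels use hidden traffic that is correlated with other recorded neurons. The independence assumption suits feed-forward inputs and randomized stimulation. It does not cover the spontaneous activity of a neuron inside a recurrent loop.

## 2 Related work

Generalized linear models are the standard tool for estimating couplings (Paninski 2004; Pillow et al. 2008). They perform well on simulated LIF networks (Zaytsev et al. 2015), although mismatch causes systematic errors in strongly recurrent circuits (Das and Fiete 2020). Recent methods classify synapses of Galves–Löcherbach networks from pairs of spike trains (De Santis 2026), or recover effective connections from high-frequency correlations (Wakhloo and Mizera 2026). They address recurrent settings that we do not. They construct special estimators, however, and do not determine when a given convex fit has the right sign.

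In statistics, Li and Duan (1989) recover the direction of a single-index model under a wrong link, given a linearity condition on the covariates. Owen and Roediger (2014) determine the sign of a logistic slope. Kosorok et al. (2004) identify the direction of an independent covariate's effect in misspecified survival models. Our sufficiency argument is related to these results, and to the use of nonincreasing weights in log-rank tests against stochastic ordering (Gill 1980). Losses with constant $\psi$ correspond to canonical links (Reid and Williamson 2010).

Physiologists have long known that an advanced spike leaves a misleading trough in a correlogram (Moore et al. 1970; Türker and Powers 2005). Lemma 2(i) below is a discrete form of the relation between correlation and response under shot noise (Stubenrauch and Lindner 2024).

Closest to Lemma 1 is the work of Yang (2026). It proves that spike counts are monotone in the initial potential for subtractive and other strictly increasing resets, using an invariant of the same form as ours. It also compares adaptive hard-reset neurons whose potential cannot fall below the reset value. We need a version with a hard reset, adaptation and unrestricted inhibition together.

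Our contributions are the following.

1. **An exact criterion.** For an independent Bernoulli input we classify all safe pairs of loss and kernel, including non-smooth losses (Theorem 1).
2. **Recovery of the type.** For differentiable losses, a strict form of the criterion gives the correct nonzero sign for a synapse that can affect the output on arrival (Theorem 2).
3. **Two further classifications.** These cover stochastic neurons with white inputs (Theorem 3) and logistic fits with one bin of spike history (Theorem 4).
4. **Finite recordings.** A one-pass algorithm needs no stationarity or mixing of the hidden traffic (Theorem 5).

## 3 Model formulation and problem statement

**Neuron model** Time is divided into bins $t\in\mathbb Z$. The recorded pre-synaptic neurons emit $x_1(t),\dots,x_n(t)\in\{0,1\}$. The post-synaptic neuron has potential $h(t)$ and output $y(t)$, with

$$h(t)=a\,(1-y(t-1))\,h(t-1)+I(t),\qquad y(t)=\mathbf 1\{h(t)\ge\theta(t)\},\tag{1}$$

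$$I(t)=u(t)+\sum_{i=1}^n g_i\sum_{r\ge d_i}\phi_i(r)\,x_i(t-r).\tag{2}$$

Here $a\in(0,1)$ is the leak factor, $g_i$ is a synaptic weight and $d_i\ge1$ is a delay. The shape $\phi_i\ge0$ is summable, with $\phi_i(d_i)>0$. A synapse is *instantaneous* if $\phi_i$ is the indicator of $d_i$. The current $u(t)$ collects noise and hidden traffic.

The threshold may adapt:

$$\theta(t)=\theta_0+\sum_{r\ge1}\eta_r\,y(t-r),\qquad \theta_0>0,\quad 0\le a\eta_r\le\eta_{r+1}\le\eta_r,\tag{3}$$

with $\eta$ summable. In words, it relaxes monotonically and no faster than the membrane. The choice $\eta=0$ gives a fixed threshold.

**Network model** We test the connection from neuron 1 and assume the following.

(A1) **Stationarity:** the processes $x_1,\dots,x_n,u,h,y$ are jointly stationary.

(A2) **Independent tested input:** each $x_1(s)$ is Bernoulli$(p)$, with $0<p<1$. It is independent of the family formed by the $x_1(t)$ with $t\ne s$, the entire processes $x_2,\dots,x_n,u$, and the states $(h(t),y(t))$ with $t\le s$.

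The processes $x_2,\dots,x_n,u$ may have any stationary joint law. In particular, they need not be balanced. Some restriction like A2 is unavoidable: if $u$ could depend freely on $x_1$, we could reverse $g_1$ and compensate in $u$ without changing the recording.

**Problem statement** We observe only the spike trains and seek the sign of $g_1$. None of the parameters in Eqs. (1)–(3) is known.

## 4 The inference algorithms

### 4.1 Convex fits with a mismatched kernel

An *inference kernel* is a non-negative, summable, nonzero sequence $\kappa=(\kappa_k)_{k\ge1}$. It defines the features and the predictor

$$K'_i(t)=\sum_{k\ge1}\kappa_k\,x_i(t-k),\qquad z(t)=b+\sum_i w_iK'_i(t).$$

A *loss* is a pair of convex functions $L_0,L_1:\mathbb R\to\mathbb R$, charged in silent and spiking bins respectively. Primes on these functions denote right derivatives. Put

$$\psi=L_0'-L_1',\qquad m=\inf\psi,\qquad M=\sup\psi.$$

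We impose two conditions throughout, which all losses in Table 1 satisfy.

(L1) $\psi\ge0$.

(L2) For some $c>0$ and some open interval $J$, we have $L_0'\ge c$ and $L_1'\le-c$ on $J$.

The logistic loss $\log(1+e^z)-yz$, the Poisson loss $e^z-yz$ and the square loss $(z-y)^2/2$ have $\psi\equiv1$. The hinge loss $L_0(z)=(1+z)_+$, $L_1(z)=(1-z)_+$ has $m=1$ and $M=2$.

With an explicit intercept and $\ell\ge1$, Problem II of Karbasi et al. (2018) reads

$$\min_{b,w}\ \|w\|_\ell+\sum_{t=1}^TL_{y(t)}(z(t)).\tag{4}$$

For ergodic data, the objective divided by $T$ converges to the risk $R(b,w)=\mathbb E\,L_{y(t)}(z(t))$.

**Definition** The pair $(L,\kappa)$ is *safe* if every network satisfying A1–A2 with $g_1\neq0$ has
$$\inf\{R(b,w):g_1w_1\ge0\}=\inf R.$$

When this equality fails, every minimizer and every sufficiently good approximate minimizer has the wrong sign.

### 4.2 A one-pass algorithm

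For constant $\psi$, the analysis will show that the sign is governed by a covariance. This suggests dropping the optimization altogether. The following procedure needs $O(n)$ counters and a buffer of $W$ bins.

**Algorithm 1** SIGNCOUNT

*Input:* $T+W$ bins of activity, an error level $\delta\in(0,1)$, and a nonincreasing kernel supported on $\{1,\dots,W\}$ with sum 1.

1. Set $\Delta=\sqrt{2W\log(4n/\delta)/T}$ and $Y(s)=\sum_{k=1}^W\kappa_k\,y(s+k)$.
2. Compute $S_i=\frac1T\sum_{s=1}^T(x_i(s)-\bar x_i)Y(s)$, where $\bar x_i$ is the mean of $x_i(1),\dots,x_i(T)$.
3. Declare neuron $i$ excitatory if $S_i>\Delta$ and inhibitory if $S_i<-\Delta$. Otherwise give no verdict.

## 5 Theoretical analysis

We begin with the deterministic neuron of Section 3. We then turn to stochastic firing, spike-history terms and finite recordings.

### 5.1 Deterministic LIF neurons with hidden traffic

Extra current can remove individual output spikes. The first lemma says that it can never lower their running total.

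**Lemma 1** *Let two copies of the neuron (1), (3) agree up to time 0 and receive currents $I^+(t)\ge I^-(t)$ for $t\ge1$. Then*
$$D(t):=\sum_{s=1}^t\big(y^+(s)-y^-(s)\big)\ge0\qquad\text{for all }t\ge1.$$

(See Appendix A.1.)

From now on, $y^+$ and $y^-$ denote the outputs obtained by setting $x_1(0)$ to 1 and to 0, keeping all other inputs and the past fixed. The *efficacy* of the synapse is
$$\beta=\Pr\{y^+(d_1)\ne y^-(d_1)\}.$$
For $g_1\ne0$ it is positive, for instance, when $u(t)$ contains a Gaussian term independent of the other inputs and of the past.

**Lemma 2** *Assume A1–A2. Fix $(b,w)$ with $w_1=0$, let $\mu=\mathbb EK_1'(t)$, and set*
$$\Gamma=-\mathbb E\big[L'_{y(t)}(z(t))\,(K_1'(t)-\mu)\big].$$

*(i) We have*
$$\Gamma=p(1-p)\,\mathbb E\sum_{k\ge1}\kappa_k\,\psi(z(k))\,\big(y^+(k)-y^-(k)\big).\tag{5}$$

*(ii) Replacing $(b,w_1)$ by $(b-\varepsilon\mu,\varepsilon)$ gives risk at least $R(b,w)-\varepsilon\Gamma$. The inequality is strict if $\varepsilon\ne0$ and $L_0,L_1$ are strictly convex.*

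*(iii) Suppose that $R$ is differentiable at $(b,w)$, that its partial derivatives there vanish except possibly in $w_1$, and that $\Gamma<0$. Then $\inf_{w_1\ge0}R>\inf R$.*

(See Appendix A.2.)

Equation (5) shows that the fit weighs lag $k$ by $\kappa_k\psi(z(k))$. By Lemma 1, the sign is right whenever these weights are nonincreasing. Our main result says that nothing less will do. We use the convention $\infty\cdot0=0$.

**Theorem 1** *Under L1–L2, the pair $(L,\kappa)$ is safe if and only if*
$$M\kappa_{k+1}\le m\kappa_k\qquad\text{for all }k\ge1.\tag{6}$$
*If (6) fails, there is an ergodic counterexample with a fixed threshold, instantaneous synapses and mutually independent Bernoulli recorded inputs. Its hidden current depends on $x_2,\dots,x_n$.*

(See Appendices A.3 and A.4.)

**Corollary 1** *Take the hinge loss and $\kappa_k=e^{-k/\tau}$ with $\tau>1/\ln2$ bins. There is a network satisfying A1–A2 with $g_1>0$ in which, almost surely for all large $T$, every solution of (4) has $w_1<0$.*

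(See Appendix A.4.)

For example, the 20 ms filter reported by Karbasi et al. (2018) is unsafe under the hinge loss for every bin shorter than 13.8 ms.

Safety still allows a fitted weight of zero. The next result excludes this.

**Theorem 2** *Assume A1–A2 and (6), and let $L_0,L_1$ be differentiable.*

*(i) If $g_1\ne0$, $\beta>0$ and (6) is strict at $k=d_1$, then every minimizer of $R$ has $g_1w_1>0$.*

*(ii) If $g_1=0$ and $L_0,L_1$ are strictly convex, then every minimizer of $R$ has $w_1=0$.*

(See Appendix A.3.)

In particular, under A1–A2, a logistic or Poisson fit with *any* decaying exponential kernel finds the type of a synapse with positive efficacy, whatever its delay.

*Remark 1* The reset and the adaptation are the only source of condition (6). Without them, $y^+(k)-y^-(k)$ is zero or has the sign of $g_1$ at each lag, and Eq. (5) makes every pair safe.

### 5.2 Stochastic LIF neurons

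Now replace the firing rule by $y(t)=\mathbf 1\{U(t)\le f_s(h(t)-\theta_0)\}$. The $U(t)$ are uniform on $(0,1)$, and $f_s:\mathbb R\to[0,1]$ is nondecreasing. Lemma 1 no longer applies, but a renewal argument replaces it when the inputs are white. We assume A1 and the following.

(B1) The synapses are instantaneous.

(B2) The sequences $x_1,\dots,x_n,u,U$ are i.i.d. and mutually independent, with $0<p<1$. For each $s$, the arrivals $\big((x_i(t-d_i))_i,u(t),U(t)\big)$ after time $s$ are independent of the arrivals and states up to time $s$.

**Theorem 3** *For the logistic, Poisson or square loss, a kernel is safe over this class of networks if and only if it is nonincreasing. For such kernels, Theorem 2 holds with $m=M=1$. Every other kernel fails on a neuron with one input, a constant current $u$ and a step function $f_s$.*

(See Appendix A.5.)

Thus a kernel that imitates a post-synaptic potential, by rising before it decays, is unsafe even without noise.

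### 5.3 Fits with a spike-history term

It is customary to account for the reset by adding $\sum_{j=1}^Qc_j\,y(t-j)$ to the predictor and fitting the $c_j$. For the deterministic neuron under A1–A2, this shrinks the set of safe kernels.

**Theorem 4** *For the logistic loss with $Q=1$, a kernel is safe if and only if $\kappa_{k+1}\le\kappa_k/2$ for all $k$. This condition is necessary for every $Q\ge1$.*

(See Appendix A.6.)

### 5.4 Finite recordings

For Algorithm 1 we keep the neuron (1)–(3) but drop A1–A2. We call neuron $i$ a *source* if it satisfies the following two conditions.

(C1) The variables $x_i(1),x_i(2),\dots$ are i.i.d. Bernoulli$(p_i)$. Everything else at time $t$ is a function of $x_i(1),\dots,x_i(t-1)$ and of a random element $\omega_i$ independent of this sequence.

(C2) Changing $x_i(s)$ does not change the other terms of Eq. (2) up to time $s+W$.

The rest of the network may be recurrent, hidden and non-stationary. Condition C2 holds if every indirect path from $i$ to the post-synaptic neuron has total delay greater than $W$. Let $\hat\beta_i$ be the fraction of bins $s\le T$ for which changing $x_i(s)$ would change $y(s+d_i)$.

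**Theorem 5** *With probability at least $1-\delta$, the following holds for all sources $i$ at once. Any verdict of Algorithm 1 on $i$ is correct, and no verdict is given if $g_i=0$. A verdict is given whenever*
$$p_i(1-p_i)\,(\kappa_{d_i}-\kappa_{d_i+1})\,\hat\beta_i>2\Delta.$$

(See Appendix A.7.)

The ramp $\kappa_k=2(W+1-k)/(W(W+1))$ covers all delays up to $W$. For fixed $W$, $\delta$, rates and efficacies, a recording of $O(\log n)$ bins then suffices.

## 6 Examples

We work out two cases exactly.

### 6.1 Positive definiteness does not protect the sign

Take $a=1/4$, a fixed threshold $15/16$ and $u\equiv3/4$. Let there be one instantaneous synapse, with $g_1=1/4$, $d_1=1$ and $p=1/8$. The neuron is silent exactly when $y(t-1)=1$ and $x_1(t-1)=0$, so it fires with probability $8/15$.

For $\kappa=(1,2,0,\dots)$, we have
$$\mathbb E[K_1';y=0]=2p(1-p)=\tfrac7{32},\qquad\mathbb E[K_1';y=1]=\tfrac5{32}.$$
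Under the hinge loss, $b=1$ is optimal when $w_1=0$, and $R(1,-\varepsilon)=R(1,0)-\varepsilon/16$ for small $\varepsilon>0$. By convexity, every minimizer has $w_1<0$.

Now count the constant current as a tonic input. The true features, including the reset, are $K=\big(1+\tfrac14(1-y(t-1)),\,x_1(t-1)\big)$, and the fitted ones are $K'=(1,K_1')$. Then
$$\mathbb E[K^\top K']=\begin{pmatrix}67/60&187/480\\1/8&5/32\end{pmatrix},$$
whose symmetric part is positive definite. Hence the kernel condition in Lemma 1 of Karbasi et al. (2018) is not sufficient in the model (1).

### 6.2 The last-spike feature

Karbasi et al. (2018) also suggest a feature that remembers only the latest spike. Up to scale, it is $K_1'(t)=\rho^{\,t-t_f-1}$, where $t_f<t$ is the time of that spike and $0<\rho<1$. It satisfies
$$K_1'(t+1)=p+(1-p)\rho K_1'(t)+(x_1(t)-p)(1-\rho K_1'(t)).$$
Iterating this identity shows that Eq. (5) holds with $\kappa_k=((1-p)\rho)^{k-1}$ and the extra factor $1-\rho K_1'(0)\ge0$ inside the expectation. The argument of Appendix A.3 therefore proves safety whenever $M\rho\le m$. Their choice $\rho=1/e$, with time counted in bins, is safe under the hinge loss.

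## 7 Conclusion and future work

For an independent Bernoulli input to an LIF neuron, one inequality decides whether a mismatched convex fit can reverse the type of a synapse. A kernel that decays over many bins calls for a loss with constant or nearly constant $\psi$. Seemingly more realistic choices, such as a rising kernel or a spike-history term, can destroy the guarantee.

Three questions remain open. The first concerns tested neurons whose spikes are correlated in time or with the other inputs. The second is how far condition (6) relaxes when the hidden traffic is independent of all recorded inputs. For the logistic, Poisson and square losses, Theorem 3 shows that it does not relax. The third is the classification for stochastic neurons with colored inputs.

## Appendix A. Proofs of theorems and lemmas

We repeatedly use summation by parts. Let $\lambda_k\ge0$ be nonincreasing and summable, and let $D$ be as in Lemma 1. Then, for every $d\ge1$,

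$$\sum_k\lambda_k\big(y^+(k)-y^-(k)\big)=\sum_k(\lambda_k-\lambda_{k+1})D(k)\ \ge\ (\lambda_d-\lambda_{d+1})D(d)\ \ge\ 0.\tag{7}$$

The boundary term vanishes because $D(k)\le k$ and $k\lambda_k\to0$.

### A.1 Proof of Lemma 1

Let $H=(1-y)h$ be the potential after the reset. We prove by induction that
$$D(t)\ge0,\qquad H^-(t)-H^+(t)\le D(t)\,\theta^-(t).$$
Both statements hold at $t=0$. Assume that they hold before time $t$, and write $D=D(t-1)$. Equation (3) gives $\theta^-(t)\ge a\theta^-(t-1)>0$, so
$$h^-(t)-h^+(t)\le aD\,\theta^-(t-1)\le D\,\theta^-(t).\tag{8}$$

If neither copy fires, (8) is the claim. If both fire, then $H^-(t)-H^+(t)=0$. If only the $+$ copy fires, then $H^-(t)-H^+(t)=h^-(t)<\theta^-(t)\le(D+1)\theta^-(t)$.

Suppose that only the $-$ copy fires. Summation by parts gives
$$\theta^+(t)-\theta^-(t)=\eta_1D-\sum_{r=1}^{t-2}(\eta_r-\eta_{r+1})D(t-1-r)\le\eta_1D.$$
If $D=0$, this and (8) would give $h^+(t)\ge h^-(t)\ge\theta^-(t)\ge\theta^+(t)$, and the $+$ copy would fire. Hence $D(t)=D-1\ge0$. Moreover,
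$$H^-(t)-H^+(t)=-h^+(t)\le D\theta^-(t)-h^-(t)\le(D-1)\theta^-(t).\qquad\square$$

### A.2 Proof of Lemma 2

The predictor is bounded, so all expectations exist. Expand $K_1'(t)-\mu=\sum_k\kappa_k(x_1(t-k)-p)$. By stationarity,
$$\Gamma=-\sum_k\kappa_k\,\mathbb E\big[L'_{y(k)}(z(k))\,(x_1(0)-p)\big].$$
Let $z^\pm$ be the predictors in the two copies. By A2, $x_1(0)$ is independent of $(y^\pm,z^\pm)$. Averaging over it gives

$$\Gamma=p(1-p)\,\mathbb E\sum_k\kappa_k\Big[L'_{y^-(k)}(z^-(k))-L'_{y^+(k)}(z^+(k))\Big].\tag{9}$$

Since $w_1=0$, we have $z^+=z^-=z$. As $L'_y=L_0'-y\psi$, part (i) follows.

For (ii), the new predictor is $z+\varepsilon(K_1'-\mu)$. Apply the tangent inequality $L_y(z+s)\ge L_y(z)+sL'_y(z)$ and take expectations. Strictness follows because $K_1'$ is not constant.

In (iii), part (ii) and $\partial_bR=0$ give $\partial_{w_1}R=-\Gamma>0$. By convexity, $R\ge R(b,w)$ wherever $w_1\ge0$. A small negative $w_1$ gives a strictly smaller risk. $\square$

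### A.3 Sufficiency in Theorem 1, and proof of Theorem 2

Assume (6), and fix any $(b,w)$ with $w_1=0$. The weights $\lambda_k=\kappa_k\psi(z(k))$ are non-negative and summable, and they satisfy
$$\lambda_k\ge m\kappa_k\ge M\kappa_{k+1}\ge\lambda_{k+1}.$$

If $g_1>0$, then $I^+\ge I^-$ and the copies agree before time $d_1$, so $\mathbb ED(d_1)=\beta$. If $g_1<0$, exchange the copies. In both cases, (5) and (7) give

$$\operatorname{sign}(g_1)\,\Gamma\ \ge\ p(1-p)\,\beta\,(m\kappa_{d_1}-M\kappa_{d_1+1})\ \ge\ 0.\tag{10}$$

By Lemma 2(ii), every point with $g_1w_1<0$ has risk at least that of some point with $w_1=0$. This proves safety.

In Theorem 2(i), the lower bound in (10) is positive. Points with the wrong sign are then strictly suboptimal. Points with $w_1=0$ are not stationary, since they have the nonzero directional derivative $-\Gamma$.

In Theorem 2(ii), $y^+=y^-$, so $\Gamma=0$. The strict form of Lemma 2(ii) then excludes $w_1\neq0$. $\square$

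### A.4 Necessity in Theorem 1, and proof of Corollary 1

Suppose that $M\kappa_{k+1}>m\kappa_k$ for some $k$. By right-continuity of $\psi$, there are open intervals $J',J''$ such that

$$\kappa_k\psi(z')<\kappa_{k+1}\psi(z'')\qquad\text{for all }z'\in J',\ z''\in J''.\tag{11}$$

We build a network in which neuron 1 does nothing but advance spikes, and does so only when the predictor moves from $J'$ to $J''$. The remaining bins are used to make this predictor exactly optimal among those with $w_1=0$.

**Step 1: the predictor.** Let $k_0$ be the first index with $\kappa_{k_0}>0$. Choose $b\in J$. Choose $\alpha>0$ so small that $[b-2\alpha\|\kappa\|_1,\,b+2\alpha\|\kappa\|_1]\subset J$ and $\alpha\kappa_{k_0}$ is less than the lengths of $J'$ and $J''$. There are then integers $\nu',\nu''$ with
$$b+\alpha\kappa_{k_0}\nu'\in J',\qquad b+\alpha(\kappa_{k_0}\nu''+\kappa_{k_0+1}\nu')\in J''.$$

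Let $N=\max(1,|\nu'|,|\nu''|)$. Take $2N$ further recorded neurons, which are independent Bernoulli$(q)$ sequences with $g_i=0$. Give half of them the fitted weight $\alpha$ and half $-\alpha$, and put $w_1=0$. Then
$$z(t)=b+\alpha\sum_r\kappa_r\,\nu(t-r),$$
where $\nu(t)\in\{-N,\dots,N\}$ is their signed spike count.

Choose $\Lambda>k_0$ so that $\alpha N\sum_{r>\Lambda}\kappa_r$ is less than $\alpha\|\kappa\|_1$, and less than the distance from each of the two points above to the complement of its interval. Two facts follow.

- We have $z(t)\in J$ unless these neurons fire at least two spikes in the preceding $\Lambda$ bins. Hence $\Pr\{z(t)\notin J\}=O(q^2)$ as $q\to0$.
- The event $\{z(t)\in J',\,z(t+1)\in J''\}$ has positive probability. It occurs when $\nu(t-k_0)=\nu'$, $\nu(t+1-k_0)=\nu''$, and $\nu$ vanishes elsewhere in $[t-\Lambda,t]$.

Both facts survive small changes of $b$. The loss has countably many kinks, and $z(t)-b$ has countably many atoms. We may therefore adjust $b$ so that, for every $q\in\{1/2,1/3,\dots\}$, $z(t)$ is almost surely not a kink.

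**Step 2: the neuron.** Take $a=1/2$, a fixed threshold 1, and an instantaneous synapse with $g_1=1/4$, $d_1=k$ and $p=1/2$. All currents will be non-negative. Then $u(t)=1$ forces a spike. Also, $u(t)=0$ forces silence, since it gives $h(t)<3/4$.

An *episode centered at $t$* is the current pattern
$$(u(t-1),u(t),u(t+1))=(1,\tfrac34,\tfrac58).$$
If $x_1(t-k)=1$, the neuron fires at $t$, and $h(t+1)\le7/8$. Otherwise $h(t)=3/4$ and $h(t+1)\ge1$. Thus

$$(y(t-1),y(t),y(t+1))=\big(1,\ x_1(t-k),\ 1-x_1(t-k)\big).\tag{12}$$

Mark each bin independently with probability $q^2$. Center an episode at $t$ if $t$ is marked, no other bin within distance 2 is marked, $z(t)\in J'$ and $z(t+1)\in J''$. Episodes are disjoint and have positive probability.

Call a bin *bad* if it lies in an episode or has $z(t)\notin J$, and *good* otherwise. A bin is bad with probability $O(q^2)$. In bad bins outside episodes, set $u(t)=0$.

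**Step 3: calibration.** Let $F(t)=(1,K_2'(t),\dots,K_n'(t))^\top$. For a vector $v$ to be chosen, use fresh randomness in each good bin to set $u(t)=1$ with probability
$$\pi(t)=\frac{L_0'(z(t))-v^\top F(t)}{\psi(z(t))},$$
and $u(t)=0$ otherwise. If $|v^\top F|\le c/2$, then L2 gives $0<\pi(t)<1$. The conditional mean of $L'_{y(t)}(z(t))$ in a good bin is then $v^\top F(t)$. Hence
$$\mathbb E[L'_y(z)F]=\Sigma v+G,\qquad\Sigma=\mathbb E[FF^\top;\text{good}],\qquad G=\mathbb E[L'_y(z)F;\text{bad}].$$
Neither $\Sigma$ nor $G$ depends on $v$, and $G=O(q^2)$.

For any vector $\xi=(\xi_0,\xi_2,\dots,\xi_n)$,
$$\mathbb E(\xi^\top F)^2=\Big(\xi_0+q\|\kappa\|_1\sum_{i\ge2}\xi_i\Big)^2+q(1-q)\|\kappa\|_2^2\sum_{i\ge2}\xi_i^2.$$
So the least eigenvalue of $\Sigma$ is at least $c'q-O(q^2)$ for some $c'>0$. Therefore $v=-\Sigma^{-1}G=O(q)$. Since $F$ is bounded, this $v$ is admissible for small $q$. Fix such a $q$.

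**Step 4: the sign.** The network is a stationary, shift-equivariant function of i.i.d. sequences, so it is ergodic. The current $u$ does not involve $x_1$, and the state depends only on past values of $x_1$, so A2 holds.

By Step 1, $R$ is differentiable at $(b,w)$. By Step 3, its partial derivatives other than in $w_1$ vanish there. Changing $x_1(0)$ affects the output only if an episode is centered at $k$. Equations (5), (11) and (12) now give
$$\Gamma=\tfrac14\,\mathbb E\big[\kappa_k\psi(z(k))-\kappa_{k+1}\psi(z(k+1));\ \text{episode centered at }k\big]<0.$$
By Lemma 2(iii), the pair is unsafe. $\square$

**Proof of Corollary 1.** Condition (6) fails, so we use the network above. In good bins, each label has conditional probability at least $c/4$. Since $L_0(z)+L_1(z)\ge|z|$, any parameters with predictor $\tilde z$ have risk at least $\frac c4\,\mathbb E[|\tilde z|;\text{good}]$.

This bound is a norm of the parameters. Indeed, $\Sigma$ is invertible, and $K_1'$ is non-constant and independent of $F$ and of the good event. So the minimizers of $R$ form a nonempty compact subset of $\{w_1<0\}$.

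By the ergodic theorem, the objective (4) divided by $T$ converges to $R$ almost surely on a countable dense set. Finite convex functions that converge on a dense set converge uniformly on compact sets (Rockafellar 1970, Theorem 10.8). By convexity, the solutions of (4) eventually lie in any neighborhood of the minimizers of $R$. $\square$

### A.5 Proof of Theorem 3

Assumption B2 implies A2 with $U$ included in the family, so Lemma 2 applies with $\psi\equiv1$.

**Sufficiency.** Let $\kappa$ be nonincreasing, $d=d_1$ and $g_1>0$. The copies agree before time $d$. Let $\tau^\pm$ be their first spike times at or after $d$. Until one of them fires we have $h^+\ge h^-$, so $\tau^+\le\tau^-$. Moreover, $\Pr\{\tau^+=d<\tau^-\}=\beta$.

After a spike at a time $j\ge d$, either copy restarts from zero and is driven by fresh i.i.d. arrivals. Its probability $\pi_r$ of firing at time $j+r$ therefore depends only on $r$, and $\pi_0=1$. Consequently,
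$$\mathbb E\sum_{k\ge d}\kappa_ky^\pm(k)=\mathbb E\,\Phi(\tau^\pm),\qquad\Phi(j)=\sum_{r\ge0}\pi_r\kappa_{j+r},\quad\Phi(\infty)=0.$$

The function $\Phi$ is nonincreasing, and $\Phi(d)-\Phi(d+1)\ge\kappa_d-\kappa_{d+1}$. This proves (10) with $m=M=1$. The case $g_1<0$ is symmetric, and the rest of Appendix A.3 is unchanged.

**Necessity.** Suppose that $\kappa_d<\kappa_{d+1}$. For an integer $P\ge3$, take the deterministic firing rule with
$$a=\tfrac14,\qquad u\equiv\tfrac34,\qquad\theta_0=1-4^{-P},\qquad g_1=4^{-(P-1)},\qquad d_1=d.$$

Without input, the potential $j$ bins after a spike is $1-4^{-j}$. Earlier arrivals add at most $g_1/3$, and a current arrival adds $g_1$. Since $\theta_0=1-g_1/4$, the neuron never fires at $j\le P-2$. It fires at $j=P-1$ exactly when an input arrives, and otherwise it fires at $j=P$. We take the stationary version of this renewal process, which has $\beta>0$.

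Changing $x_1(0)$ matters only if $j=P-1$ at time $d$. In that case it moves a spike from $d+1$ to $d$, and neither copy fires again before time $d+P-1$. Hence
$$\Gamma\le p(1-p)\beta\Big(\kappa_d-\kappa_{d+1}+\sum_{k\ge d+P-1}\kappa_k\Big),$$
which is negative for large $P$. For each of the three losses, some $b$ solves $L_0'(b)=\Pr\{y=1\}$. Lemma 2(iii) applies at $(b,0)$. $\square$

### A.6 Proof of Theorem 4

Equation (9) and parts (ii) and (iii) of Lemma 2 remain valid when the $c_j$ are counted among the other weights. Let $\sigma$ be the logistic function, so that $L'_y(z)=\sigma(z)-y$.

**Sufficiency.** Let $Q=1$ and $w_1=0$. Write $z(t)=\zeta(t)+c_1y(t-1)$ and
$$\xi(t)=\sigma(\zeta(t)+c_1)-\sigma(\zeta(t)).$$
Then $\sigma(z(t))=\sigma(\zeta(t))+\xi(t)y(t-1)$, and Eq. (9) becomes

$$\Gamma=p(1-p)\,\mathbb E\sum_k\lambda_k\big(y^+(k)-y^-(k)\big),\qquad\lambda_k=\kappa_k-\xi(k+1)\kappa_{k+1}.\tag{13}$$

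Assume that $\kappa_{k+1}\le\kappa_k/2$ for all $k$.

- If $c_1\ge0$, then $0\le\xi\le1$, and $\lambda_k\ge\kappa_k-\kappa_{k+1}\ge\kappa_{k+1}\ge\lambda_{k+1}$.
- If $c_1<0$, then $-1\le\xi\le0$, and $\lambda_k\ge\kappa_k\ge\kappa_{k+1}+\kappa_{k+2}\ge\lambda_{k+1}$.

In both cases $\lambda$ is non-negative and nonincreasing. Safety follows from (7) and Lemma 2(ii).

**Necessity.** Suppose that $\gamma=(2\kappa_{k+1}-\kappa_k)/2>0$. Use the neuron of Step 2 in Appendix A.4, with one further recorded neuron $x_2$, which is Bernoulli$(1/2)$ and has $g_2=0$. For a constant $C>0$, define the target parameters
$$b=-C/2,\qquad w_2=2C/\kappa_{k_0},\qquad c_1=C,\qquad c_2=\dots=c_Q=0,$$
and let $\zeta,\xi$ be as above.

Suppose that neuron 2 fires at time $t+2-k_0$ after a long silence. Then $\zeta(t+1)$ is close to $-C/2$, and $\zeta(t+2)\ge3C/2$. For large $C$, this makes $\xi(t+1)$ close to 1 and $\xi(t+2)$ close to 0. So we can fix $C$ such that the event
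$$E_t=\{\kappa_k-(1+\xi(t+1))\kappa_{k+1}+\xi(t+2)\kappa_{k+2}<-\gamma\}$$
has positive probability.

Mark bins independently with probability $\epsilon$. Center an episode at $t$ if $t$ is the only marked bin within distance 3 and $E_t$ occurs. Extend each episode by $u(t+2)=0$. Outside episodes, set
$$u(t)=\mathbf 1\{U(t)\le\sigma(\zeta(t)+Cu(t-1))\},$$
with fresh uniform variables $U(t)$. This recursion forgets its past whenever $U(t)\le\sigma(-C/2)$, so it defines a stationary process. It does not involve $x_1$, so A2 holds.

For $\epsilon=0$ we have $y=u$, and the logistic model with the target parameters is exact. Its regressors are linearly independent, so the target is the unique minimizer of the risk on $\{w_1=0\}$.

Couple the processes for different $\epsilon$ through $x_2$ and $U$. The forgetting property shows that their outputs agree on any fixed window with probability tending to 1 as $\epsilon\to0$. The convex risks therefore converge pointwise. Hence minimizers on $\{w_1=0\}$ exist for small $\epsilon$ and converge to the target.

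The sum in Eq. (9) vanishes unless an episode is centered at $k$. On that event it is a Lipschitz function of the parameters, uniformly in the realization and in $\epsilon$. At the target, (12) and (13) show that it equals $\lambda_k-\lambda_{k+1}$, which is below $-\gamma$ by the definition of $E_k$. Thus $\Gamma<0$ at the restricted minimizer for small $\epsilon>0$, and Lemma 2(iii) applies. $\square$

### A.7 Proof of Theorem 5

Fix a source and drop the index $i$. Let $\mathcal F_s$ be generated by $\omega$ and $x(1),\dots,x(s)$. Put $Z_s=(x(s)-p)Y(s)$, and let $Y^\pm(s)$ be the values of $Y(s)$ when $x(s)$ is set to 1 and to 0. Then
$$\mathbb E[Z_s\mid\mathcal F_{s-1}]=p(1-p)\,\mathbb E[Y^+(s)-Y^-(s)\mid\mathcal F_{s-1}].$$

If $g=0$ or $d>W$, this vanishes by C2. Otherwise, let $\chi_s$ indicate that changing $x(s)$ changes $y(s+d)$. By C1 and C2, $\chi_s$ is $\mathcal F_{s-1}$-measurable. Lemma 1 on the window $(s,s+W]$, together with (7), gives

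$$\operatorname{sign}(g)\,\mathbb E[Z_s\mid\mathcal F_{s-1}]\ge p(1-p)(\kappa_d-\kappa_{d+1})\chi_s.\tag{14}$$

The variable $Z_s$ is $\mathcal F_{s+W-1}$-measurable and lies in $[-p,1-p]$. Along each residue class modulo $W$, the variables $V_s=Z_s-\mathbb E[Z_s\mid\mathcal F_{s-1}]$ are therefore martingale differences with conditional range at most 1.

Following the blocking argument of Hoeffding (1963), apply Hölder's inequality across the $W$ classes and Hoeffding's lemma within each class. This yields
$$\mathbb E\exp\Big(\lambda\sum_{s=1}^TV_s\Big)\le e^{W\lambda^2T/8}\qquad\text{for all real }\lambda.$$
Hence $|\frac1T\sum_sV_s|\le\Delta/2$, except with probability $2e^{-T\Delta^2/(2W)}=\delta/(2n)$. Hoeffding's inequality also gives $|\bar x-p|\le\Delta/2$, except with probability at most $\delta/(2n)$.

Since $0\le Y\le1$, these two bounds imply
$$\Big|S-\frac1T\sum_{s=1}^T\mathbb E[Z_s\mid\mathcal F_{s-1}]\Big|\le\Delta.$$
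Averaging (14) over $s$ and taking a union bound over the sources proves the theorem. $\square$
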